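# On the Variance Component of kNN Regression for General Feature Densities and Regression Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the features are random, the variance component of kNN regression contains, besides $\sigma^2/k$, a term caused by the random positions of the neighbors. Nedel'ko found its asymptotic value at inner points for linear regression with uniform features. We extend this formula to all $k=o(N)$, where $N$ is the sample size, to Lipschitz regression functions, and, with convergence in measure, to every density with a finite moment of order greater than 2.

For a density bounded above and below on a bounded Lipschitz domain, we obtain more. The averaged term has the same asymptotic form exactly when the regression function belongs to $H^1$. For every square-integrable regression function and all $k\le N/2$ we determine it up to constant factors. It follows that, in the same range, doubling $k$ can multiply the variance by a factor of order $\sqrt k$ in dimension one, but only by a constant in higher dimensions.

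**Keywords:** bias-variance decomposition, k-nearest neighbors algorithm, random design, Sobolev space, K-functional

## 1. Introduction

The k nearest neighbors (kNN) method is a standard illustration of the bias-variance decomposition. With non-random features its variance is $\sigma^2/k$ [12], so it falls as the method becomes simpler.

With random features there is an additional term. Nedel'ko [15] computed it asymptotically at inner points of the unit cube, for uniform features and linear regression. As $k$ grows, this term increases in dimension $n=1$, levels off for $n=2$, and tends to zero for $n\ge3$. The proof in [15] is given for $n=1$, and non-uniform distributions are named there as an open direction.

Other work treats this term only indirectly. Classical local expansions [3; 14] give the leading variance $\sigma^2/k$ under smoothness assumptions; the noiseless 1-NN estimate is also studied in [3]. Risk bounds [2; 9], including the recent analysis in [10], control the additional term together with the squared bias. The random-design decomposition of [17] counts it as part of the bias. We are not aware of an earlier two-sided estimate of it for general regression functions.

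In this paper we prove the following. A design is called *regular* if its density is bounded above and below on a bounded Lipschitz domain.

- For $k=o(N)$ and Lipschitz regression functions, the formula of [15] extends, in measure, to every density with a moment of order $q>2$. It can be averaged over the features if $n\ge3$ and $q>2n/(n-2)$ (Theorem 1).
- For regular designs and $k=o(N)$, the averaged formula holds in every dimension for all regression functions in $H^1$. Outside $H^1$ the term has strictly larger order (Theorem 2).
- For regular designs, every square-integrable regression function and all $k\le N/2$, the averaged term is determined up to constant factors (Theorems 3 and 4).
- In the same setting, we find the order of the largest possible growth of the variance in $k$ (Theorem 5). For $n\ge2$ linear regression is the worst case. For $n=1$ it is not.

Theorem 2 is analogous to the Bourgain–Brezis–Mironescu characterization of Sobolev spaces [6]. The weighted energy that appears in it is known from kNN graph Laplacians [8].

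## 2. Problem statement

### 2.1. Regression problem

The sample consists of $N$ independent pairs $(x^\omega,y^\omega)$. The features have a distribution $\mu$ on $\mathbb R^n$ with a Borel density $p$, and
$$y=g(x)+\delta,\qquad \mathsf E(\delta\mid x)=0,\qquad \mathsf E(\delta^2\mid x)=\sigma^2,\qquad g\in L^2(\mu).$$

Let $\xi_i=\xi_i(x)$ be the $i$-th nearest sample point to $x$ in the Euclidean distance, and let $R_i=|\xi_i-x|$. The decision function $f_k(x)$ is the mean of the responses at $\xi_1,\dots,\xi_k$.

Throughout, $1\le k\le N/2$ and
$$t=(k/N)^{1/n}.$$
We write $\mathsf D$ for variance, $B(x,r)$ for an open ball, and $\kappa_n$ for the volume of the unit ball. The uniform probability on the unit sphere is $\nu$; for $n=1$ the sphere is $\{-1,1\}$.

### 2.2. Regular designs

A design is regular if $0<p_-\le p\le p_+<\infty$ on a bounded connected open set $X$ with Lipschitz boundary, and $p=0$ elsewhere. The density need not be continuous. For $n=1$ we take $X=(0,1)$.

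For such designs, $\|\cdot\|$ is the norm of $L^2(X)$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $X,p_-,p_+$. We use three standard properties of $X$.

**(R1)** $|X\cap B(x,r)|\ge cr^n$ for $x\in\overline X$ and $r\le\operatorname{diam}X$.

**(R2)** If $n\ge2$ and $B$ is a ball, the area of $X\cap\partial B$ is at least $c\min(|X\cap B|,|X\setminus B|)^{1-1/n}$. This is the relative isoperimetric inequality [1].

**(R3)** Restrictions of functions from $C_c^\infty(\mathbb R^n)$ are dense in $H^1(X)$. For each $h\in H^1(X)$ there is $G\ge0$ with $\|G\|\le C\|\nabla h\|$ and $|h(x)-h(z)|\le|x-z|(G(x)+G(z))$ almost everywhere [11].

Smoothness at scale $t$ is measured by the K-functional
$$K(g,t)^2=\inf_{h\in H^1(X)}\left(\|g-h\|^2+t^2\|\nabla h\|^2\right).$$
It is equivalent to the $L^2$ modulus of continuity [13], although the proofs do not use this. Clearly $K(g,t)$ is nondecreasing and $K(g,t)/t$ is nonincreasing in $t$. Also $K(g,t)>0$ unless $g$ is constant.

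## 3. Bias and variance

### 3.1. Decomposition for MSE

Put
$$b_k(x;g)=\mathsf E\Big[\frac1k\sum_{i=1}^kg(\xi_i)\Big]-g(x),\qquad w_k(x;g)=\mathsf D\Big[\frac1k\sum_{i=1}^kg(\xi_i)\Big].$$
Conditioning on the sample features gives
$$\mathsf E(y-f_k(x))^2=b_k(x;g)^2+\Big(w_k(x;g)+\frac{\sigma^2}k\Big)+\sigma^2 .$$
The three terms are the squared bias, the variance and the noise.

The averaged quantities are
$$Q_k(g)=\int b_k^2\,d\mu,\qquad W_k(g)=\int w_k\,d\mu,\qquad V_k=W_k(g)+\frac{\sigma^2}k .$$
The square roots of $w_k$, $W_k$ and $Q_k$ are seminorms in $g$.

### 3.2. Distribution of the neighbors

Let $F(x,z)=\mu(B(x,|z-x|))$. For every $x$, the variables $U_i=F(x,\xi_i)$ are uniform order statistics. Their densities are
$$\beta_i(u)=N\,\mathsf P(Z_u=i-1),\qquad Z_u\sim\mathrm{Bin}(N-1,u),$$
and $\xi_i$ has density $\beta_i(F(x,z))$ with respect to $\mu(dz)$.

Given $R_{k+1}$, the first $k$ neighbors, in random order, are independent draws from $\mu$ conditioned on $B(x,R_{k+1})$. Let $m$ and $v$ be the mean and the variance of $g$ under this conditional law. Then
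$$w_k(x;g)=\frac1k\,\mathsf Ev+\mathsf Dm. \tag{3.1}$$

Let $J$ be an independent random index, equal to $k+1$ with probability $1/2$ and to each of $1,\dots,k$ with probability $1/(2k)$. The density of $U_J$ is
$$\beta(u)=\frac N2\mathsf P(Z_u=k)+\frac N{2k}\mathsf P(Z_u<k).$$
For fixed $a>0$ we have $\mathsf EU_J^a\le\mathsf EU_{k+1}^a=O((k/N)^a)$. Moreover,
$$\beta(u)\le\begin{cases}CN/\sqrt k&\text{for all }u,\\ CN/k&\text{if }|Nu-k|\ge k/2,\\ CNe^{-cNu}&\text{if }Nu\ge3k/2.\end{cases} \tag{3.2}$$
The first bound follows from Stirling's formula. The third follows from $\mathsf P(Z_u\le k)\le(3/2)^ke^{-(N-1)u/3}$. The second follows from the third and, for $Nu\le k/2$, from Chebyshev's inequality.

**Lemma 1.** *For every constant $\gamma$,*
$$k\,w_k(x;g)\le4\,\mathsf E(g(\xi_J)-\gamma)^2,\qquad b_k(x;g)^2\le2\,\mathsf E(g(\xi_J)-g(x))^2 .$$

*Proof.* Deleting $\xi_i$ with $i\le k$ from the sample replaces it by $\xi_{k+1}$. Deleting any other point changes nothing. By the Efron–Stein inequality [5, Theorem 3.1],
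$$k^2w_k\le\sum_{i\le k}\mathsf E(g(\xi_i)-g(\xi_{k+1}))^2\le4k\,\mathsf E(g(\xi_J)-\gamma)^2.$$
The second bound is Jensen's inequality. □

### 3.3. An inequality along rays

Stone's cone argument gives $\mu\{x:F(x,z)\le u\}\le Cu$; see [9; 10; 18]. This controls the average over the first $k$ neighbors. Lemma 1 also involves the single neighbor $\xi_{k+1}$, for which we need a differential form of that estimate.

For $x=z+r\theta$ with $r>0$ and $|\theta|=1$, put
$$\Lambda(x,z)=\int p(x+re)\,(1+\langle e,\theta\rangle)\,\nu(de).$$

**Lemma 2.** *For every density $p$, every $z$ and every Borel function $\psi\ge0$,*
$$\int_{\mathbb R^n}\psi(F(x,z))\,\Lambda(x,z)\,dx\le\int_0^1\psi(u)\,du .$$

*Proof.* Fix $\theta$. The map $(s,e)\mapsto z+s(\theta+e)$, with $0<s<r$, $|e|=1$ and $e\ne-\theta$, is a bijection onto $B(z+r\theta,r)$. Its Jacobian is $s^{n-1}(1+\langle e,\theta\rangle)$. Hence
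$$\Phi(r):=F(z+r\theta,z)=\int_0^rn\kappa_ns^{n-1}\Lambda(z+s\theta,z)\,ds .$$
In polar coordinates about $z$, the integral in the lemma is therefore the $\nu$-average over $\theta$ of $\int_0^\infty\psi(\Phi)\Phi'\,dr$. Each of these integrals is at most $\int_0^1\psi$. □

Given $R_i=r$, the direction from $x$ to $\xi_i$ has the law
$$\pi_{x,r}(de)=\frac{p(x+re)}{\bar p(x,r)}\,\nu(de),\qquad \bar p(x,r)=\int p(x+re)\,\nu(de).$$
Let $\bar e=\bar e(x,r)$ be the mean of this law, and let $\varepsilon(x,r)=\int|d\pi_{x,r}/d\nu-1|\,d\nu\le2$. The next lemma says that the directions become uniform, whatever the density.

**Lemma 3.** *If $k/N\to0$, then $\int\mathsf E\,\varepsilon(x,R_J)\,\mu(dx)\to0$.*

*Proof.* Define
$$T\varphi(x)=\mathsf E\int\varphi(x+R_Je)\,\big(1-\langle e,\bar e(x,R_J)\rangle\big)\,\nu(de).$$
This operator is positive and $T1=1$.

The density of $R_J$ is $n\kappa_nr^{n-1}\bar p(x,r)\beta(\mu(B(x,r)))$, and $\Lambda(x,x+re)=\bar p(x,r)(1-\langle e,\bar e\rangle)$. Thus
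$$T\varphi(x)=\int\varphi(z)\beta(F(x,z))\Lambda(x,z)\,dz.$$
By Lemma 2, $\int T\varphi\,dx\le\int\varphi\,dx$ for $\varphi\ge0$.

Put
$$\Delta(x,r)=\int|p(x+re)-p(x)|\,(1-\langle e,\bar e\rangle)\,\nu(de).$$
Let $\tilde p$ be continuous with compact support and with modulus of continuity $\eta$. Then
$$\mathsf E\Delta(x,R_J)\le T|p-\tilde p|(x)+|p-\tilde p|(x)+\mathsf E\eta(R_J).$$
For $\mu$-almost every $x$, $R_J\to0$ in probability. So the integral of the left side against $\min(1,p(x))\,dx$ has upper limit at most $2\int|p-\tilde p|$, which can be made arbitrarily small. Consequently $\Delta(x,R_J)\to0$ in probability when $x$ is drawn from $\mu$.

It remains to remove the weight $1-\langle e,\bar e\rangle$. We have
$$\int p(x+re)\langle e,\bar e\rangle(1-\langle e,\bar e\rangle)\,d\nu=\bar p\,\Big(|\bar e|^2-\int\langle e,\bar e\rangle^2d\pi_{x,r}\Big)\ge0 .$$
The same integral with $p(x)$ in place of $p(x+re)$ equals $-p(x)|\bar e|^2/n$. The two integrals differ by at most $|\bar e|\Delta$, so $|\bar e|\le n\Delta/p(x)$.

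If $\Delta\le p(x)/(2n)$, the weight is therefore at least $1/2$. Then $\int|p(x+re)-p(x)|\,d\nu\le2\Delta$, and so $\varepsilon\le4\Delta/p(x)$. Since $\varepsilon\le2$, the lemma follows. □

## 4. Decomposition for kNN for random features

### 4.1. Arbitrary density

Define
$$A_{N,k}=\frac{\Gamma(k+1+2/n)}{(n+2)\,k\,k!\,(\kappa_nN)^{2/n}}\asymp\frac{t^2}k,\qquad I(g)=\int_{\{p>0\}}|\nabla g|^2p^{1-2/n}\,dx .$$

**Theorem 1.** *Let $g$ be Lipschitz on $\mathbb R^n$, and let $\int|x|^qp(x)\,dx<\infty$ for some $q>2$. Let $N\to\infty$ and $k/N\to0$; $k$ may be bounded.*

*(a) The limits*
$$\frac{w_k(x;g)}{A_{N,k}}\to\frac{|\nabla g(x)|^2}{p(x)^{2/n}},\qquad\frac{b_k(x;g)}t\to0 \tag{4.1}$$
*hold in $\mu$-measure. They also hold at each point where $g$ is differentiable and $p$ is continuous and positive.*

*(b) If $n\ge3$ and $q>2n/(n-2)$, then $W_k(g)/A_{N,k}\to I(g)$ and $Q_k(g)=o(t^2)$.*

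*Proof.* (a) Fix $x$ at which $g$ is differentiable, $p(x)>0$, and $\mu(B(x,r))\sim\kappa_np(x)r^n$ as $r\to0$. This covers $\mu$-almost every point. Constants in this part may depend on $x$, $p$ and $g$.

On the event $R_{k+1}\le1$ we have $R_{k+1}^n\le CU_{k+1}$. The opposite event has exponentially small probability in $N$, and $\mathsf ER_{k+1}^q\le CN$. By Hölder's inequality, $\mathsf E(R_{k+1}/t)^\alpha=O(1)$ for $2<\alpha<q$. So $(R_J/t)^2$ is uniformly integrable, and
$$\mathsf E[R_J^2\,\eta(R_J)]=o(t^2)\quad\text{for bounded }\eta\text{ with }\eta(0+)=0. \tag{4.2}$$

Write $g=g(x)+g_1+g_0$, where $g_1(z)=\langle\nabla g(x),z-x\rangle$. By Lemma 1 and (4.2), $w_k(x;g_0)=o(t^2/k)$ and $b_k(x;g_0)=o(t)$.

Now consider $g_1$. Given all the distances, the directions of the neighbors are independent with laws $\pi_{x,R_i}$. The conditional mean $\lambda(R_i)$ of $g_1(\xi_i)$ satisfies $|\lambda(r)|\le Cr\varepsilon(x,r)$. The conditional variance differs from $|\nabla g(x)|^2R_i^2/n$ by at most $CR_i^2\varepsilon(x,R_i)$.

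Use the law of total variance, and apply Lemma 1 to the function $\lambda(|z-x|)$. This gives
$$\Big|k\,w_k(x;g_1)-\frac{|\nabla g(x)|^2}{nk}\sum_{i\le k}\mathsf ER_i^2\Big|+b_k(x;g_1)^2\le C\,\mathsf E[R_J^2\,\varepsilon(x,R_J)]. \tag{4.3}$$

By (4.2), replacing $R_i^2$ by $(U_i/(\kappa_np(x)))^{2/n}$ changes the left side by $o(t^2)$. For $a=2/n$ we have
$$\mathsf EU_i^a=\frac{\Gamma(i+a)}{\Gamma(i)}\,\frac{N!}{\Gamma(N+1+a)},\qquad\sum_{i=1}^k\frac{\Gamma(i+a)}{\Gamma(i)}=\frac{\Gamma(k+1+a)}{(a+1)\Gamma(k)}. \tag{4.4}$$
Hence $(nk^2)^{-1}\sum_{i\le k}\mathsf E(U_i/\kappa_n)^{2/n}\sim A_{N,k}$.

By uniform integrability, the right side of (4.3) is $o(t^2)$ along any subsequence on which $\mathsf E\varepsilon(x,R_J)\to0$. At a continuity point of $p$ this holds for the whole sequence. In general, by Lemma 3, every subsequence has a further subsequence on which it holds for $\mu$-almost every $x$. This proves (a).

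(b) Choose $\alpha>2$ with $q(1-\alpha/n)>\alpha$. It suffices to show that
$$\int\mathsf ER_{k+1}^\alpha\,d\mu=O(t^\alpha). \tag{4.5}$$
Indeed, by Lemma 1 the functions $kw_k/t^2$ and $b_k^2/t^2$ are then bounded in $L^{\alpha/2}(\mu)$, so (4.1) can be integrated.

To prove (4.5) we combine the usual packing argument [3] with dyadic shells, as in [16]. Take $N+1$ independent points from $\mu$. Let $\rho_\omega$ be the distance from $x^\omega$ to its $(k+1)$-th nearest neighbor among the others. The left side of (4.5) equals $(N+1)^{-1}\mathsf E\sum_\omega\rho_\omega^\alpha$.

No point lies in more than $k+1$ of the balls $B(x^\omega,\rho_\omega/2)$. To see this, take the largest ball containing the point. The centers of all the others containing it are at distance less than $\rho_\omega$ from its center.

Fix $r_0$ with $\mu(B(0,r_0))\ge1/2$. The event that $B(0,r_0)$ contains fewer than $k+2$ points has exponentially small probability. By Hölder's inequality, its contribution is negligible.

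Outside this event, a point of the shell $S_j=B(0,2^jr_0)\setminus B(0,2^{j-1}r_0)$ has $\rho_\omega\le2^{j+1}r_0$. The same holds for $S_0=B(0,r_0)$. Comparing volumes gives $\sum_{x^\omega\in S_j}\rho_\omega^n\le Ck2^{jn}$. By the inequalities of Hölder and Jensen, $S_j$ contributes at most
$$Ct^\alpha\,2^{j\alpha}\mu(S_j)^{1-\alpha/n}$$
to (4.5). Since $\mu(S_j)\le C2^{-jq}$, the sum over $j$ converges. □

For uniform features on the cube and $g(x)=x_1$, part (a) gives Propositions 1 and 2 of [15]. In particular,
$$A_{N,k}=\frac{(k+1)(k+2)}{12kN^2}\quad(n=1),\qquad A_{N,k}=\frac{k+1}{4\pi kN}\quad(n=2).$$
For general $n$, the sum in formula (4.2) of [15] reduces to $A_{N,k}$ after two applications of the summation identity in (4.4). Part (b) covers, for example, nondegenerate Gaussian features in dimension $n\ge3$.

### 4.2. Arbitrary regression function

From now on the design is regular. By (R1), $F(x,z)\asymp|x-z|^n$ on $\overline X\times\overline X$.

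Call a pair $(x,z)\in X^2$ *exceptional* if $n=1$, $2x-z\notin X$ and $F(x,z)\le3k/(2N)$. For $n\ge2$ there are no exceptional pairs.

**Lemma 4.** *For $z\in X$ and $j\in\{0,2\}$,*
$$\int_{\{x:\,(x,z)\text{ not exceptional}\}}|x-z|^j\beta(F(x,z))\,\mu(dx)\le Ct^j .$$

*Proof.* By (3.2), the region $F>3k/(2N)$ contributes at most
$$CN\int|x-z|^je^{-cN|x-z|^n}dx\le CN^{-j/n}\le Ct^j.$$

In the remaining region $F\le3/4$, and we claim that $\Lambda(x,z)\ge c$. For $n=1$ this holds because $\Lambda(x,z)=p(2x-z)\ge p_-$.

For $n\ge2$, put $r=|x-z|$ and $B=B(x,r)$. Both $X\cap B$ and $X\setminus B$ have volume at least $cr^n$. By (R2), $\nu\{e:x+re\in X\}\ge c_0>0$. Since $n\ge2$, there is $\eta>0$, depending only on $n$ and $c_0$, for which the cap $\{e:1+\langle e,\theta\rangle<\eta\}$ has measure at most $c_0/2$. Thus $\Lambda\ge p_-\eta c_0/2$.

Now apply Lemma 2 with $\psi(u)=u^{j/n}\beta(u)$. The remaining region contributes at most $C\,\mathsf EU_J^{j/n}\le Ct^j$. □

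**Lemma 5.** *In every dimension, for $h\in H^1(X)$ and $g\in L^2(X)$,*
$$kW_k(h)+Q_k(h)\le Ct^2\|\nabla h\|^2, \tag{4.6}$$
$$kW_k(g)\ge cK(g,t)^2. \tag{4.7}$$

*Proof.* By Lemma 1, for (4.6) it suffices to bound $\int\mathsf E(h(\xi_J)-h(x))^2\mu(dx)$.

For $n\ge2$, (R3) bounds this integral by
$$2\iint|x-z|^2\big(G(x)^2+G(z)^2\big)\beta(F(x,z))\,\mu(dx)\mu(dz).$$
For the term with $G(x)$, use $\mathsf ER_J^2\le Ct^2$. For the term with $G(z)$, use Lemma 4.

For $n=1$, the Cauchy–Schwarz inequality gives
$$(h(\xi_J)-h(x))^2\le CU_J\int_Xh'(z)^2\,\mathbf 1\{|z-x|\le CU_J\}\,dz. \tag{4.8}$$
The law of $U_J$ does not depend on $x$. So taking expectations and integrating over $x$ gives $C\|h'\|^2\mathsf EU_J^2\le Ct^2\|h'\|^2$.

We turn to (4.7). Since $\mathsf EU_{k+1}\le2k/N$ and $\mathsf EU_{k+1}^{-1}=N/k$, Markov's inequality gives
$$\mathsf P\big(k/(4N)\le U_{k+1}\le8k/N\big)\ge1/2.$$
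On this event $R_{k+1}\ge2\tau$, where $\tau=c_1t$ and $c_1$ is a small constant. By (3.1),
$$k\,w_k(x;g)\ge\mathsf Ev\ge c\tau^{-2n}\iint_{(X\cap B(x,2\tau))^2}(g(z)-g(z'))^2\,dz\,dz' .$$
If $|z-z'|<\tau$, both points lie in $B(x,2\tau)$ for every $x\in B(z,\tau)$. Integrating over $x$ and using (R1), we obtain
$$kW_k(g)\ge cS,\qquad S=\tau^{-n}\iint_{z,z'\in X,\ |z-z'|<\tau}(g(z)-g(z'))^2\,dz\,dz' .$$

We now smooth $g$ in the standard way (compare [7]). Put
$$\phi(z,z')=\frac{(\tau-|z-z'|)_+}{\int_X(\tau-|z-z''|)_+\,dz''},\qquad h(z)=\int_X\phi(z,z')g(z')\,dz' .$$
By (R1), $\phi\le C\tau^{-n}$ and $|\nabla_z\phi|\le C\tau^{-n-1}$. Since $\int_X\phi\,dz'=1$, the functions $h-g$ and $\nabla h$ are the integrals of $g(z')-g(z)$ against $\phi$ and $\nabla_z\phi$.

The Cauchy–Schwarz inequality yields $\|g-h\|^2+\tau^2\|\nabla h\|^2\le CS$. As $\tau=c_1t$, this proves (4.7). □

**Theorem 2.** *Let the design be regular, $n\ge1$ and $g\in L^2(X)$. If $N\to\infty$ and $k/N\to0$, then*
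$$\frac{W_k(g)}{A_{N,k}}\to\begin{cases}I(g),&g\in H^1(X),\\+\infty,&g\notin H^1(X).\end{cases}$$
*In the first case also $Q_k(g)=o(t^2)$.*

*Proof.* Let $g$ be the restriction of a function from $C_c^\infty(\mathbb R^n)$. By Lemma 1 and the bound $R_J^n\le CU_J$, the ratios in (4.1) are uniformly bounded on $X$. The claim then follows from Theorem 1(a).

The seminorms $(W_k/A_{N,k})^{1/2}$, $Q_k^{1/2}/t$ and $I^{1/2}$ are all at most $C\|\nabla\,\cdot\,\|$, the first two by (4.6). So the claim extends to $H^1(X)$ by density.

Finally, suppose that $W_k(g)/A_{N,k}$ is bounded along a subsequence. By (4.7), $K(g,t)=O(t)$ along it. Hence $g$ is an $L^2$ limit of functions with gradients bounded in $L^2$. Weak compactness gives $g\in H^1(X)$. □

For $n=2$ we have $I(g)=\int_X|\nabla g|^2dx$, so the limit does not depend on the density on $X$.

### 4.3. Single dimension

On an interval, all points close to an endpoint typically have the same $k$ neighbors. This produces an extra term,
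$$\Theta_k(g)=\frac kN\big(w_k(0;g)+w_k(1;g)\big).$$
Here $w_k(0;g)$ is the variance of the mean of $g$ over the $k$ leftmost sample points, and $w_k(1;g)$ is the same for the rightmost ones.

**Theorem 3.** *Let the design be regular and $n=1$. For all $g\in L^2(X)$ and $1\le k\le N/2$,*
$$W_k(g)\asymp\frac1kK\Big(g,\frac kN\Big)^2+\Theta_k(g).$$

*Proof.* The main step is to establish
$$\Theta_k(g)\le C\Big(W_k(g)+\frac{\|g\|^2}k\Big),\qquad W_k(g)\le C\Big(\Theta_k(g)+\frac{\|g\|^2}k\Big). \tag{4.9}$$

By symmetry, consider $x\le1/2$ and the endpoint $0$. Put
$$u_x=\mu((0,2x)),\qquad g_x=g\mathbf 1_{(0,2x)},\qquad g^x=g-g_x.$$
A sample point $z>2x$ has the same rank as a neighbor of $x$ and as a neighbor of $0$. So the neighbor averages of $g^x$ at $x$ and at $0$ coincide.

Pairs $(x,z)$ with $z<2x$ are not exceptional. Lemmas 1 and 4 therefore give
$$\int_0^{1/2}w_k(x;g_x)\,\mu(dx)\le C\|g\|^2/k. \tag{4.10}$$

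*First inequality of (4.9).* Suppose $u_x\le k/(2N)$. Lemma 1 and (3.2) give $w_k(0;g_x)\le CN\|g\|^2/k^2$. Also
$$w_k(0;g)\le3\big(w_k(x;g)+w_k(x;g_x)+w_k(0;g_x)\big).$$
The set of such $x$ has $\mu$-measure of order $k/N$. Integrating over it and using (4.10) proves the inequality.

*Second inequality of (4.9).* If $u_x>3k/(2N)$, no pair $(x,z)$ is exceptional. By Lemmas 1 and 4, such $x$ contribute at most $C\|g\|^2/k$ to $W_k(g)$. In view of (4.10), it remains to bound the integral of $w_k(0;g^x)$ over $\{u_x\le3k/(2N)\}$. We use the variable $u=u_x$, for which $\mu(dx)\le C\,du$.

Let $\tilde g$ be the composition of $g$ with the quantile function of $\mu$. Put $m(u)=u^{-1}\int_0^u\tilde g$ and $U=U_{k+1}$. By (3.1), $\mathsf Dm(U)\le w_k(0;g)$.

The mean of $g^x$ over the left interval of mass $U$ equals
$$m(U\vee u)-m(u)+m(u)(1-u/U)_+ ,$$
where $\vee$ denotes the maximum. The factor $(1-u/U)_+$ is a 1-Lipschitz function of $\ln U$, and $\mathsf D\ln U=\sum_{j=k+1}^Nj^{-2}\le1/k$. Using (3.1) and $\mathsf EU^{-1}=N/k$, we get
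$$w_k(0;g^x)\le\frac{CN\|g\|^2}{k^2}+\frac{2m(u)^2}k+2\,\mathsf Dm(U\vee u). \tag{4.11}$$
By Hardy's inequality, $\int_0^1m^2\le4\int_0^1\tilde g^2$. So the first two terms integrate over $u\le3k/(2N)$ to at most $C\|g\|^2/k$.

For the last term, let $\bar m=\mathsf Em(U)$. Bound the variance by the second moment about $\bar m$, and separately by the second moment about $m(u)$. Taking the better bound gives
$$\mathsf Dm(U\vee u)\le2\,\mathsf Dm(U)+2\min\{\mathsf P(U\le u),\mathsf P(U>u)\}\,(m(u)-\bar m)^2 .$$

For a log-concave distribution on the line, this minimum is at most an absolute constant times the standard deviation times the density at $u$ [4, Proposition 4.1]. The density $\beta_{k+1}$ is log-concave, so the minimum is at most $C(k/N)\beta_{k+1}(u)$. The last term of (4.11) therefore integrates to at most $C(k/N)\mathsf Dm(U)\le C\Theta_k(g)$. This proves (4.9).

*Conclusion.* For $h\in H^1(X)$, apply Lemma 1 and (4.8) at the endpoints. They give $w_k(0;h)+w_k(1;h)\le C\|h'\|^2/N$. Together with (4.6),
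$$W_k(h)+\Theta_k(h)\le Ct^2\|h'\|^2/k.$$
Apply (4.9) to $g-h$, use the triangle inequality for the seminorms, and minimize over $h$. We obtain
$$W_k(g)\le C\big(\Theta_k(g)+K(g,t)^2/k\big),\qquad\Theta_k(g)\le C\big(W_k(g)+K(g,t)^2/k\big).$$
Combining these with (4.7) proves the theorem. □

### 4.4. Multi-dimensional case

In higher dimensions no boundary term is needed.

**Theorem 4.** *Let the design be regular and $n\ge2$. For all $g\in L^2(X)$ and $1\le k\le N/2$,*
$$W_k(g)\asymp\frac1kK\big(g,(k/N)^{1/n}\big)^2 .$$

*Proof.* The lower bound is (4.7). For the upper bound, Lemmas 1 and 4 give
$$kW_k(g)\le4\iint g(z)^2\beta(F(x,z))\,\mu(dx)\mu(dz)\le C\|g\|^2$$
for every $g\in L^2(X)$. Hence, by (4.6),
$$kW_k(g)\le2kW_k(g-h)+2kW_k(h)\le C\big(\|g-h\|^2+t^2\|\nabla h\|^2\big).$$
Minimize over $h\in H^1(X)$. □

## 5. Dependence of the variance on k

We can now say how much the variance can grow when the number of neighbors is raised from $k$ to $l$. Fix a regular design and $N$. Let $M(k,l)$ be the supremum of $V_l/V_k$ over all $g\in L^2(X)$ and $\sigma\ge0$ with $V_k>0$.

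**Theorem 5.** *For every regular design,*
$$M(k,l)\asymp\Big(\frac lk\Big)^{2/n-1}\qquad\text{if }n\ge2\text{ and }k\le l\le N/2,$$
$$M(k,l)\asymp\frac lk+\frac k{\sqrt l}\qquad\text{if }n=1\text{ and }2k\le l\le N/2 .$$

*Proof.* The noise part of the variance is multiplied by $k/l$, which is at most either right side. So it suffices to take $\sigma=0$.

For $g(x)=x_1$ and $t\le1$ we have $K(g,t)\ge tK(g,1)\ge ct$. Thus $W_k(g)\asymp t^2/k$ by Lemma 5. This gives $M(k,l)\ge c(l/k)^{2/n-1}$ in every dimension.

For $n\ge2$, the matching upper bound follows from Theorem 4, because $K(g,t)/t$ is nonincreasing.

Let $n=1$. Lemma 1 and the first bound in (3.2) give $\Theta_l(g)\le C\|g\|^2/\sqrt l$. By (4.9), $W_l(g)$ satisfies the same bound. Using (4.6), for every $h\in H^1(X)$ we get
$$W_l(g)\le C\Big(\frac{\|g-h\|^2}{\sqrt l}+\frac l{N^2}\|h'\|^2\Big).$$
Minimizing over $h$ and applying (4.7),
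$$W_l(g)\le C\Big(\frac1{\sqrt l}+\frac l{k^2}\Big)K(g,k/N)^2\le C\Big(\frac k{\sqrt l}+\frac lk\Big)W_k(g).$$

It remains to show that $M(k,l)\ge ck/\sqrt l$. For bounded $l$ this follows from the linear example, so let $l$ be large. Take $g$ to be the indicator of the interval
$$L=\{z:\ l/N<F(0,z)<(l+\sqrt l)/N\}.$$

For $z\in L$ and $l\ge16$, both $F(0,z)$ and $F(1,z)$ are at least $3l/(4N)\ge3k/(2N)$. Lemma 1 and (3.2) give $\Theta_k(g)\le C\|g\|^2/k$. So by (4.9),
$$W_k(g)\le C\sqrt l/(kN).$$

Let $N_0\sim\mathrm{Bin}(N,l/N)$ be the number of sample points to the left of $L$. Let $N_1\sim\mathrm{Bin}(N,\sqrt l/N)$ be the number in $L$. The sum of $g$ over the $l$ leftmost points is
$$Z=\min\{N_1,(l-N_0)_+\}.$$

Here $l/2\le\mathsf DN_0\le l$, and $\mathsf P(N_1<\sqrt l/2)\le4/\sqrt l$. The standard normal distribution function exceeds $0.23$ at $-1/\sqrt2$. By the Berry–Esseen theorem for $N_0$, for all large $l$ and uniformly in $N\ge2l$,
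$$\mathsf P(Z=0)\ge1/5,\qquad\mathsf P(Z\ge\sqrt l/2)\ge1/5 .$$
Hence $\mathsf DZ\ge l/100$ and $\Theta_l(g)\ge1/(100N)$. Theorem 3 gives $W_l(g)\ge c/N$, and therefore $W_l(g)/W_k(g)\ge ck/\sqrt l$. □

In particular, for $n=1$ and $k\le N/4$ we have $M(k,2k)\asymp\sqrt k$, even for uniform features. For linear regression the corresponding ratio is bounded. The example also shows that $\Theta_k$ cannot be dropped from Theorem 3.

## 6. Discussion

For regular designs and $k\le N/2$, the three cases observed in [15] extend to all square-integrable regression functions in the following form.

- For $n\ge3$, multiplying $k$ by a large enough constant, which depends only on the design, at least halves the variance.
- For $n=2$, raising $k$ can increase the variance by at most a constant factor.
- For $n=1$, the variance can grow much faster than the linear model suggests. The cause is an effect of the endpoints that has no counterpart in higher dimensions.

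The noise term $\sigma^2/k$ is exact, so all the results allow $\sigma$ to depend on $N$. For a fixed nonconstant $g\in H^1(X)$ and $k=o(N)$, Theorem 2 shows that $W_k$ is a significant part of the variance precisely when $\sigma$ is of order $(k/N)^{1/n}$ or smaller.

Several questions remain open. The two-sided bounds do not cover $k$ close to $N$, or densities that approach zero. For $n\le2$ the averaged limit is proved only for regular designs. Finally, Theorem 5 gives monotonicity only up to constants, and it would be useful to know for which designs $V_{k+1}\le V_k$ holds for every regression function.
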